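# Capacity and the Exact Regret Order of Thompson Sampling for MNL Bandits

Claude

*Autonomous unpublished manuscript*

We study Thompson sampling for multinomial logit (MNL) assortment planning with $N$ products, display capacity $K$, and $T$ customers. For attractions in a fixed interval $[v_{\min},1]$, Vidal-Romero and Sauré (2026) prove that independent BetaPrime draws have regret $\tilde O(\sqrt{NKT})$, and ask whether the factor $\sqrt K$ is intrinsic. We remove that factor at every horizon, for the same policy under the same assumption. For long horizons, we determine the policy's worst-case regret up to constants:
$$\Theta\left(\frac{\sqrt{NT\log(eN)}}{K}+\frac{\sqrt{KT}}{\log(eK)}\right).$$
Capacity thus divides the cost of exploring the catalog, whatever the product revenues. The second term arises because independent draws do not reproduce an estimation error that the displayed products share. We also show that exact sampling from the complete posterior has Bayesian regret $O(\sqrt{NT}/K+\sqrt T)$ under every prior on $[v_{\min},1]^N$, and that this is the minimax rate.

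*Key words:* MNL bandit, Thompson sampling, display capacity, worst-case regret

## 1. Introduction

**Motivation.** A retailer who learns demand from sales can randomize in a simple way: keep one distribution per product, draw an attraction from each, and display the assortment that is best for the draw. Vidal-Romero and Sauré (2026) analyze such a rule, *asynchronous-clock Thompson sampling*. Their Theorem 1 bounds its regret by $C\sqrt{NKT\log(eNT)}+C$ when attractions lie in $[v_{\min},1]$, with $C$ depending on $v_{\min}$ and the prior. This guarantee worsens as the display grows. In their experiments, the policy's regret falls sharply.

**Objectives.** They leave open whether independent draws can reach the order $\tilde O(\sqrt{NT})$ attained by confidence-bound and correlated-sampling policies. We answer this question and then determine the true dependence on $N$ and $K$. Under their assumption it can be polynomially smaller than $\sqrt{NT}$.

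**Methodological approach.** We split the loss of a period at the optimal revenue of the sampled model. The amount by which this value exceeds the revenue actually earned is a sum of sampling errors weighted by revenue margins. The margin of the $i$-th most expensive product is $O(1/\min\{i,K\})$, so errors on most of the catalog are cheap. The amount by which the sampled value falls short of the true optimum involves only optimal products, whose margins have a bounded sum. We control it through a fractional moment of the posterior odds, which avoids logarithms of $T$.

**Contributions.** All constants below may depend on $v_{\min}$ and, for independent draws, on the prior parameters.

1. *A sharper bound at every horizon.* Theorem 1 bounds the regret of the unmodified policy by a constant times
$$\frac{\sqrt{NT\log(eN)}}{K}+\sqrt{KT}+\min\left\{N\log(eT),\frac TK\right\}.$$
This is always $\tilde O(\sqrt{NT})$, and it improves the earlier bound by a factor of order at least $\min\{K,\sqrt N\}$.

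2. *The exact worst-case order.* Theorem 2 proves matching upper and lower bounds, logarithms included, for every $N\ge2$, every $K$, and all sufficiently large $T$. At $K\asymp N^{1/3}$ the regret is $\tilde\Theta(N^{1/6}\sqrt T)$, against the earlier guarantee $\tilde O(N^{2/3}\sqrt T)$.

3. *The complete posterior and the minimax rate.* Theorem 2 of Vidal-Romero and Sauré gives Bayesian regret $\tilde O(\sqrt{NT})$ for exact posterior draws under a product of truncated Gamma priors. Our Theorem 3 gives $O(\sqrt{NT}/K+\sqrt T)$ under every prior on $[v_{\min},1]^N$, with a matching lower bound.

**Organization.** Section 2 discusses earlier work and Section 3 sets up the model. Sections 4–6 treat the three theorems, and Section 7 concludes. The e-companion proves the lemmas and the minimax lower bound.

**Notation.** We write $[m]=\{1,\dots,m\}$, $u^+=\max\{u,0\}$, and $a=v_{\min}$. Constants $c,C>0$ may vary between lines and depend only on $(a,\alpha_0,\beta_0)$. The symbols $\bar{\mathbb P}$ and $\bar{\mathbb E}$ refer to an independent, uniformly random period in $[T]$, whose index is dropped. Thus $\bar{\mathbb E}[X]=T^{-1}\sum_{t\le T}\mathbb E[X_t]$.

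## 2. Literature Review

**Assortment Learning.** Agrawal et al. (2019, 2026) and Saha and Gaillard (2025) obtain a leading regret term $\tilde O(\sqrt{NT})$ without a lower bound on attractions. Chen and Wang (2018) prove a matching lower bound for $K\le N/4$. Their instances have attractions of order $1/K$, so they leave the class $[v_{\min},1]^N$ as $K$ grows. Without a capacity constraint, Chen et al. (2018) establish the rate $\Theta(\sqrt T)$. Our minimax lower bound adapts the arguments of these last two papers.

**Contextual Formulations.** The observation that capacity can reduce regret is due to Lee and Oh (2024). With $d$ features and bounded utilities, they obtain $\tilde\Theta(d\sqrt{T/K})$ for equal revenues and $\tilde\Theta(d\sqrt T)$ for unequal revenues. In the item-level model studied here, the benefit holds for arbitrary fixed revenues.

**Thompson Sampling.** Comparing omission with selection through posterior odds goes back to Agrawal and Goyal (2017), who also identify the order $\sqrt{NT\log N}$ for Gaussian Thompson sampling with $N$ arms. Jin et al. (2022, 2023) prove worst-case bounds free of $\log T$ for variants of Thompson sampling in exponential-family bandits. Komiyama et al. (2015) and Wang and Chen (2018) compare one arm at a time in multiple-play and matroid problems. Our treatment of the odds borrows from Walker (2004) the device of summing fractional powers of integrated likelihoods over a partition.

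**Bayesian Regret.** Russo and Van Roy (2014) analyze posterior sampling through confidence indices. Bubeck and Liu (2013) remove logarithms by using indices inspired by the MOSS policy of Audibert and Bubeck (2009). Section 6 follows that route.

**Positioning.** Vidal-Romero and Sauré (2026) is the closest work. The policy, the product clocks, and the idea of repairing one sampled coordinate are theirs. They also observe that product-wise laws omit a rank-one part of the posterior covariance. We replace their repair event by a margin-weighted inequality, and we turn the omitted covariance into a regret lower bound.

## 3. Problem Formulation

Product $i\in[N]$ has known revenue $r_i\in[0,1]$ and unknown attraction $v_i$. Label the products so that $r_1\ge\dots\ge r_N$. For a capacity $K\le N$, set $\kappa_i:=\min\{i,K\}$. For $x\in(0,\infty)^N$ and $S\subseteq[N]$, define
$$D(S,x):=1+\sum_{j\in S}x_j,\qquad R(S,x):=\frac{\sum_{i\in S}r_ix_i}{D(S,x)},\qquad R^*(x):=\max_{|S|\le K}R(S,x).$$
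Let $S^*(x)$ be an inclusion-minimal maximizer, chosen by a fixed order on sets.

In period $t$ the retailer displays $S_t$ with $|S_t|\le K$, using the history $\mathcal F_{t-1}$ and independent randomization. With $D_t:=D(S_t,v)$, the customer buys $i\in S_t$ with probability $v_i/D_t$ and takes the outside option with probability $1/D_t$. Write $R^*:=R^*(v)$, $S^*:=S^*(v)$, and $w_i:=r_i-R^*$. The regret is
$$\operatorname{Reg}(T,v):=\mathbb E\sum_{t=1}^T\big(R^*-R(S_t,v)\big).$$

ASSUMPTION 1. *For a fixed $a=v_{\min}\in(0,1)$, we have $v\in[a,1]^N$.*

In particular, $a|S_t|\le D_t\le K+1$.

**Scores.** We use the standard linearization of MNL revenue (see Rusmevichientong et al. 2010):
$$D(S,x)\big(R(S,x)-\lambda\big)=\sum_{i\in S}(r_i-\lambda)x_i-\lambda.\tag{1}$$
Applying it to $x$ and $x'$ at $\lambda=R(S,x)$ and subtracting gives
$$R(S,x)-R(S,x')=\frac{1}{D(S,x')}\sum_{i\in S}\big(r_i-R(S,x)\big)(x_i-x_i').\tag{2}$$
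Call $(r_i-R^*(x))x_i$ the *score* of $i$. By (1), the optimal assortments are those of maximum total score. Hence the scores in $S^*(x)$ are positive and sum to $R^*(x)\le1$, and no omitted score exceeds a displayed one. If $|S^*(x)|<K$, then $S^*(x)$ is the initial segment $\{i:r_i>R^*(x)\}$. By (2), $R^*(\cdot)$ is nondecreasing in each coordinate, and it increases strictly when a coordinate in $S^*(x)$ is raised.

**Clocks.** Product $i$ *ticks* when it is displayed and the customer chooses either $i$ or the outside option. Let $n_{i,t}$ count its ticks before period $t$, and let $V_{i,t}$ count the purchases among them. Given the past and the occurrence of a tick, that tick is a purchase with probability $\theta_i:=v_i/(1+v_i)$.

For the analysis, continue after period $T$ by displaying singletons cyclically. The ticks of each product then form an infinite i.i.d. Bernoulli$(\theta_i)$ sequence. We never assume that these sequences are independent across products.

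A displayed product ticks with probability $(1+v_i)/D_t\ge1/D_t$, and each tick occurs at a different count. Therefore, if each $\psi_n\ge0$ is a function of the first $n$ ticks of $i$, every policy satisfies
$$\mathbb E\sum_{t=1}^T\frac{\mathbb 1\{i\in S_t\}}{D_t}\,\psi_{n_{i,t}}\le\mathbb E\sum_{n\ge0}\psi_n.\tag{3}$$

## 4. Independent BetaPrime Sampling at Every Horizon

### 4.1. The Policy

Fix $\alpha_0,\beta_0>0$. If the first $n$ ticks of product $i$ contain $V$ purchases, let $\Pi_{i,n}$ be the law $\operatorname{BetaPrime}(\alpha_0+V,\beta_0+n-V)$. This is the law of $u/(1-u)$ when $u$ is Beta with those parameters.

**Algorithm 1** (Asynchronous-clock Thompson sampling; Vidal-Romero and Sauré 2026). In each period $t$:

1. Draw $x_{i,t}\sim\Pi_{i,n_{i,t}}$ independently for $i\in[N]$.
2. Display $S_t=S^*(x_t)$, observe the choice, and update the clocks.

### 4.2. Entry Thresholds and the Regret Bound

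**Outline of the Argument.** Let $\lambda_t:=R^*(x_t)$, and define the *pessimism* and the *overestimation* of a draw by
$$g_t:=(R^*-\lambda_t)^+,\qquad h_t:=\big(\lambda_t-R(S_t,v)\big)^+.$$
Then $\operatorname{Reg}(T,v)\le T\,\bar{\mathbb E}[g+h]$. The first lemma bounds the weights with which sampling errors enter these terms.

LEMMA 1 (Margins). *Let $x,x',x''\in[a,1]^N$ and $S=S^*(x)$.*

*(i) $r_i-R^*(x)\le1/(a\kappa_i)$ for every $i$, and $\sum_{i\in S}(r_i-R^*(x))\le1/a$.*

*(ii) $\displaystyle |R(S,x')-R(S,x'')|\le\frac{2}{a^2}\sum_{i\in S}\frac{|x_i'-x_i''|}{\kappa_i\,D(S,x'')}$.*

**Entry Thresholds.** For $x\in(0,\infty)^N$, let $(b,x_{-i})$ denote $x$ with coordinate $i$ replaced by $b$. With $\inf\emptyset=\infty$, define
$$y_i:=\inf\Big\{b>0:R^*(b,x_{-i})>\max_{|S|\le K,\ i\notin S}R(S,x)\Big\},\qquad z_i:=\max\{x_i,y_i\},\qquad\phi_i:=(v_i-z_i)^+.$$
The *entry threshold* $y_i$ depends only on $x_{-i}$. The *shortfall* $\phi_i$ counts only the part of an underestimate that lies above this threshold.

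LEMMA 2 (Weighted Repair). *Let $x\in(0,\infty)^N$ and $\lambda=R^*(x)$.*

*(i) If $x_i>y_i$, then $i\in S^*(x)$.*

*(ii) If $i\notin S^*(x)$ and $r_i>\lambda$, then $(r_i-\lambda)z_i\le1/K$.*

*(iii) If $\lambda<R^*$, then*
$$(R^*-\lambda)\Big(1+\sum_{i\in S^*}z_i\Big)\le\sum_{i\in S^*}w_i(v_i-z_i).\tag{4}$$

THEOREM 1 (Finite-Horizon Regret). *Under Assumption 1, for all $1\le K\le N$ and $T\ge1$, Algorithm 1 satisfies*
$$\operatorname{Reg}(T,v)\le C\left(\frac{\sqrt{NT\log(eN)}}{K}+\sqrt{KT}+\min\Big\{N\log(eT),\frac TK\Big\}\right),$$
*where $C$ depends only on $(v_{\min},\alpha_0,\beta_0)$.*

Bounding the minimum by a geometric mean gives $\operatorname{Reg}(T,v)\le C(\sqrt{NT\log(eNT)/K}+\sqrt{KT})$ at every horizon. Once $T\ge K^2N\log(eN)$, the first term of the theorem absorbs the third.

### 4.3. Proof of Theorem 1

Set $\sigma:=\sqrt{K/T}$, and evaluate $y_i,z_i,\phi_i$ at the current draw. For $\xi,\eta\in[0,1]$, define the odds
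$$\omega_{i,n}(\xi,\eta):=\frac{\Pi_{i,n}(|x-v_i|\ge\xi)}{\Pi_{i,n}(x>v_i+\eta)}.$$
We use two probabilistic lemmas.

LEMMA 3 (Maximal Odds). *Let $\xi,\eta\in[0,1]$.*

*(i) For every integer $m\ge1$, $\ \mathbb E\max_{m-1\le n\le2m}\omega_{i,n}(\xi,\eta)^{3/4}\le C\exp(Cm\eta^2-cm\xi^2)$.*

*(ii) For every real $m>0$, $\ \bar{\mathbb P}(n_i\ge m,\ |x_i-v_i|\ge\xi)\le Ce^{-cm\xi^2}$.*

LEMMA 4 (Waiting Time). *For $\xi,\eta\in[0,1]$ and $m\in\{1,2,\dots\}\cup\{\infty\}$,*
$$\bar{\mathbb P}\big(y_i\le v_i+\eta,\ |x_i-v_i|\ge\xi,\ n_i<m\big)\le C\sigma^{3/2}\sum_{\ell\ge0:\,2^\ell\le m}2^{3\ell/4}\exp\big(2^\ell(C\eta^2-c\xi^2)\big).$$

*Step 1 (Pessimism).* The event $\phi_i>\xi$ implies $y_i\le v_i$ and $|x_i-v_i|\ge\xi$. Lemma 4 with $\eta=0$ and $m=\infty$ therefore gives
$$\bar{\mathbb P}(\phi_i>\xi)\le C(\sigma/\xi)^{3/2},\qquad\xi>0.\tag{5}$$
For any event $A$, integrating the smaller of $\bar{\mathbb P}(A)$ and (5) over $\xi$ yields
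$$\bar{\mathbb E}[\phi_i\mathbb 1_A]\le C\sigma\,\bar{\mathbb P}(A)^{1/3}.\tag{6}$$
By (4), $g\le\sum_{i\in S^*}w_i\phi_i$. These weights sum to at most $1/a$, so $\bar{\mathbb E}[g]\le C\sigma$.

*Step 2 (Decomposing the Overestimation).* By (2), $h\le\sum_{i\in S}(r_i-\lambda)(x_i-v_i)^+/D$. The displayed scores sum to at most one, so $h\le1/D$ always. Lemma 1(i) also gives $r_i-\lambda\le1/(a\kappa_i)+g$. Let $\mathcal W$ be the event that $x_i>v_i+1$ for some $i\in S$. Using the first bound on $\mathcal W$, and the second together with $|S|/D\le1/a$ off it, we obtain
$$h\le\frac{\mathbb 1_{\mathcal W}}{D}+\frac ga+\sum_{i\in S}\frac{\min\{1,(x_i-v_i)^+\}}{a\kappa_iD}.\tag{7}$$

Define $F_i(\xi):=\bar{\mathbb E}[\mathbb 1\{i\in S,\ x_i>v_i+\xi\}/D]$. For an integer $m\ge1$, apply (3) with $\psi_n=\mathbb 1\{n<m\}$ and Lemma 3(ii) to get $F_i(\xi)\le m/T+Ce^{-cm\xi^2}$. The choice $m=\lceil\log(eT\xi^2)/(c\xi^2)\rceil$ gives
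$$F_i(\xi)\le\frac{C\log(eT\xi^2)}{T\xi^2},\qquad T^{-1/2}\le\xi\le1.\tag{8}$$

*Step 3 (Moderate Errors).* Let $d:=1+N\log(eN)/K^2$, and give product $i$ the tolerance $\xi_i:=\kappa_i\sqrt{d/T}\ge T^{-1/2}$. By (8),
$$\int_0^1F_i(\xi)\,d\xi\le\xi_i\,\bar{\mathbb E}\Big[\frac{\mathbb 1\{i\in S\}}D\Big]+\frac{C\log(eT\xi_i^2)}{T\xi_i}.$$
The last sum in (7) thus has mean at most
$$\frac1{a^2}\sqrt{\frac dT}+\frac{C}{\sqrt{dT}}\sum_{i=1}^N\frac{\log(ed\kappa_i^2)}{\kappa_i^2}.$$
In the sum over $i$, the terms with $i\le K$ total at most $C\log(ed)\le Cd$. Since $dK^2\le2N^2$, the others total at most $CN\log(eN)/K^2\le Cd$. Hence
$$T\,\bar{\mathbb E}[h]\le\frac Ta\,\bar{\mathbb E}[g]+C\sqrt{dT}+T\,\bar{\mathbb E}[\mathbb 1_{\mathcal W}/D].\tag{9}$$

*Step 4 (Large Errors).* A union bound and (8) give
$$T\,\bar{\mathbb E}[\mathbb 1_{\mathcal W}/D]\le T\sum_iF_i(1)\le CN\log(eT).\tag{10}$$
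For a second bound, periods with $|S|=K$ contribute at most $T/(aK)$, and periods with $|S|>\sqrt T$ at most $\sqrt T/a$. In all other periods, $S$ is an initial segment of length at most $\min\{K,\sqrt T\}\le\sqrt K\,T^{1/4}$. Restricting the union bound to these products gives $C\sqrt K\,T^{1/4}\log(eT)\le C\sqrt{KT}$.

The left side of (10) is therefore also at most $C(T/K+\sqrt{KT})$. Combining both bounds with (9) and Step 1 proves the theorem. ∎

## 5. The Exact Worst-Case Order

### 5.1. Matching Bounds

THEOREM 2 (Worst-Case Regret of Independent Draws). *Let*
$$\Psi(N,K):=\frac{\sqrt{N\log(eN)}}{K}+\frac{\sqrt K}{\log(eK)}.$$
*There are $c,C>0$, depending only on $(v_{\min},\alpha_0,\beta_0)$, such that for all $N\ge2$, $1\le K\le N$, and $T\ge T_0(N,v_{\min},\alpha_0,\beta_0)$, Algorithm 1 satisfies*
$$c\,\Psi(N,K)\sqrt T\le\sup_{r\in[0,1]^N,\ v\in[v_{\min},1]^N}\operatorname{Reg}(T,v)\le C\,\Psi(N,K)\sqrt T.$$

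**Outline of the Argument.** Suppose the optimum has $k\ll K$ products. An excess of outside choices lowers all their estimates together. The policy then fills the display with cheaper products, and the clocks slow to a rate of order $1/K$. This trap costs at most order $\sqrt{KT}/k$. Independent draws escape it with a probability exponentially small in $k$, which is enough when $k\ll\log K$. The worst case is $k\asymp\log K$.

In both proofs, $o(\cdot)$ refers to $T\to\infty$ with $(N,K,a,\alpha_0,\beta_0)$ fixed, uniformly in $(r,v)$. The large constants $K_0$ and $N_0$ depend only on $(a,\alpha_0,\beta_0)$.

### 5.2. Proof of the Upper Bound in Theorem 2

By (9) and (10), it suffices to show that $\bar{\mathbb E}[g]\le C\sigma/\log(eK)$ for large $T$. If $r_1=0$ there is no regret. Otherwise, dividing the revenues by $r_1$ preserves all decisions and cannot decrease the regret, so assume $r_1=1$. Let $k:=|S^*|\ge1$. Since $R^*\le k/(k+1)$, we have $w_1\ge1/(k+1)$.

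*Step 1 (Reduction to a Small Optimum).* If $\phi_i\le a/2$ for all $i\in S^*$, then $z_i\ge a/2$ on $S^*$. By (5), this fails with $\bar{\mathbb P}$-probability $o(\sigma)$. Inequality (4) thus gives
$$\bar{\mathbb E}[g]\le\frac{2}{ak}\sum_{i\in S^*}w_i\,\bar{\mathbb E}[\phi_i]+o(\sigma).\tag{11}$$
With (6), this settles the cases $k\ge\log K$ and $K<K_0$. Assume from now on that $K\ge K_0$ and $s:=(\log K)/k>1$. Then $k<K$, so $S^*=\{i:r_i>R^*\}$.

Define the *core* $\mathcal C:=\{i\in S^*:w_i\ge4/(aK)\}$. It contains product 1 if $K_0$ is large. Products outside the core contribute at most $C\sigma/K$ to (11). It remains to prove
$$\bar{\mathbb E}[\phi_i]\le C\sigma/s,\qquad i\in\mathcal C.\tag{12}$$

*Step 2 (Core Clocks Run Together).* Suppose that $i\in\mathcal C$ is omitted. If $\lambda>R^*+w_i/2$, then $h>2/(aK)$. Otherwise $r_i-\lambda\ge2/(aK)$, and Lemma 2(ii) gives $z_i\le a/2$, hence $\phi_i\ge a/2$. Both $h$ and $\phi_i$ have mean $o(1)$ by Section 4.3. The expected number of periods that omit a core product is therefore $o(T)$.

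Let $O_t$ count the outside choices before period $t$, and set
$$m_1:=s^{-3}T/K,\qquad m_2:=s^2T/K.$$
Let $\mathcal G$ be the event that every core product is omitted in at most $m_1/2$ of the $T$ periods and has more than $m_2$ outside choices among its first $\lceil3m_2\rceil$ ticks. Since $s\le\log K$ and $\theta_i\le1/2$, the Markov and Chebyshev inequalities give $\mathbb P(\mathcal G)=1-o(1)$. On $\mathcal G$, for $i\in\mathcal C$ and $t\le T$,
$$O_t\ge m_1\ \Rightarrow\ n_{i,t}\ge O_t/2,\qquad\quad O_t\le m_2\ \Rightarrow\ n_{i,t}\le3m_2.\tag{13}$$

*Step 3 (Joint Optimism of the Core).* Let $\eta:=T^{-1/2}$. Let $\mathcal U_t$ be the event that $x_{i,t}>v_i+\eta$ for all $i\in\mathcal C$, and let $Q_t:=\mathbb P(\mathcal U_t\mid\mathcal F_{t-1})$. Put
$$H_i:=\max_{m_1/2\le n\le3m_2}\omega_{i,n}(0,\eta)\ge1.$$
This range is covered by $C\log(es)$ dyadic blocks, and $m_2\eta^2=s^2/K\le C$. Lemma 3(i) gives $\mathbb E[H_i^{3/4}]\le C\log(es)$.

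Since $|\mathcal C|\le k$, the arithmetic–geometric mean inequality bounds $(\prod_{\mathcal C}H_i)^{3/(4k)}$ by the average of the $H_i^{3/4}$. Markov's inequality then yields
$$\mathbb P\Big(\prod_{i\in\mathcal C}H_i>K^{1/4}\Big)\le C\log(es)\,e^{-3s/16}\le Cs^{-3}.$$
By (13) and the independence of the draws,
$$\bar{\mathbb P}\big(m_1\le O\le m_2,\ Q<K^{-1/4}\big)\le Cs^{-3}+o(1).\tag{14}$$

*Step 4 (Optimism Speeds Up the Clocks).* If $\lambda\ge R^*$, then $S\subseteq S^*$, so the outside option has probability at least $1/(k+1)$. At most $m_2+1$ outside choices occur while $O_t\le m_2$. Hence
$$\bar{\mathbb P}(\lambda\ge R^*,\ O\le m_2)\le(k+1)(m_2+1)/T\le Cks^2/K.$$
If $\mathcal U$ occurs and $\lambda<R^*$, the right side of (4) is positive, which forces $\sum_{i\in S^*\setminus\mathcal C}w_i\phi_i>w_1\eta$. By Markov's inequality and (6),
$$\bar{\mathbb P}(\mathcal U,\ \lambda<R^*)\le\frac{Ck\sigma}{Kw_1\eta}\le\frac{Ck^2}{\sqrt K}.$$
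Both $Q_t$ and $O_t$ are determined by $\mathcal F_{t-1}$, so
$$\bar{\mathbb P}(Q\ge K^{-1/4},\ O\le m_2)\le K^{1/4}\,\bar{\mathbb P}(\mathcal U,\ O\le m_2)\le CK^{-1/4}\log^2K\le Cs^{-3}.$$
The outside option always has probability at least $1/(K+1)$, so also $\bar{\mathbb P}(O<m_1)\le(K+1)(m_1+1)/T\le Cs^{-3}$.

Together with (14), these bounds give $\bar{\mathbb P}(O\le m_2)\le Cs^{-3}$ for large $T$. By (13), $\bar{\mathbb P}(n_i<m_2/2)\le Cs^{-3}$ for $i\in\mathcal C$. Apply (6) on this event. On its complement use $\phi_i\le\min\{1,|x_i-v_i|\}$ and Lemma 3(ii). Then
$$\bar{\mathbb E}[\phi_i]\le C\sigma/s+C/\sqrt{m_2}\le C\sigma/s,$$
which is (12). ∎

### 5.3. Proof of the Lower Bound in Theorem 2

Theorem 3(iii) below, whose proof does not use this section, gives the lower bound $c\sqrt T$. This covers the first term of $\Psi$ when $N<N_0$ and the second when $K<K_0$. If $N<K^2$, the first term is at most a constant times the second. It therefore suffices to obtain the first term for $N\ge\max\{K^2,N_0\}$ and the second for $K\ge K_0$.

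*Step 1 (A Large Catalog).* Let $N\ge\max\{K^2,N_0\}$ and $\epsilon:=\sqrt{\gamma N\log N/T}$, with $\gamma>0$ a small constant. Set all revenues to one and $v_i=a+\epsilon\mathbb 1\{i\le K\}$. The policy displays the $K$ largest draws, and $y_j$ is the $K$-th largest draw other than $x_j$. A period loses at least $\epsilon|[K]\setminus S|/(K+1)^2$.

The expected number of ticks per period is at most $2/a$. Since $K\le N/2$, some $j>K$ has $\mathbb E[n_{j,T+1}]\le4T/(aN)$. For $m:=\lceil32T/(aN)\rceil$, Markov's inequality gives $\bar{\mathbb P}(n_j\ge m)\le1/8$. Lemma 4 with $\xi=0$ and $\eta=2\epsilon$ gives
$$\bar{\mathbb P}(y_j\le a+2\epsilon,\ n_j<m)\le C(Km/T)^{3/4}e^{Cm\epsilon^2}\le CN^{-3/8+C\gamma}\le\tfrac18,$$
where we first take $\gamma$ small and then $N_0$ large.

When $y_j>a+2\epsilon$, every displayed draw exceeds $a+2\epsilon$. For $i\le K$, (8) and $K\le\sqrt N$ therefore give
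$$\bar{\mathbb P}(i\in S)\le\frac14+(K+1)F_i(\epsilon)\le\frac14+\frac{CK\log(e\gamma N\log N)}{\gamma N\log N}\le\frac12,$$
after enlarging $N_0$. The regret is at least $T\epsilon K/(2(K+1)^2)\ge c\sqrt{NT\log(eN)}/K$.

*Step 2 (A Small Optimum with Cheaper Substitutes).* Now let $K\ge K_0$, and put
$$k:=\lceil4\log(2K)\rceil\le\frac K2,\qquad m:=\Big\lfloor\frac{T}{4(K+1)}\Big\rfloor,\qquad\delta:=m^{-1/2},\qquad\rho:=\frac{k(1-\delta)}{1+k(1-\delta)}.$$
Set all attractions to one. Products in $[k]$ have revenue one, products $k+1,\dots,K$ have revenue $\rho$, and the rest have revenue zero.

At most $K$ scores are positive, so $[k]$ is always displayed. If $X_t:=\sum_{i\le k}x_{i,t}<k(1-\delta)$, then (1) at level $\rho$ shows that $\lambda_t<\rho$, so $S_t=[K]$. Displaying $[K]$ loses at least
$$R([k],v)-R([K],v)=\frac{K-k}{K+1}\Big(\frac k{k+1}-\rho\Big)\ge\frac{\delta}{16k}.\tag{15}$$

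Call period $t$ *trapped* if the number $n=O_t$ of earlier outside choices satisfies
$$m\le n\le20m,\qquad\sum_{i\le k}V_{i,t}\le kn(1-2\delta),\qquad\max_{i\le k}|V_{i,t}-n|\le m^{3/4}.$$
This property is determined by $\mathcal F_{t-1}$. Let $\mathcal E$ be the event that every period $t\le T$ with $m\le O_t\le20m$ is trapped.

*Step 3 (The Trap Has Constant Probability).* The successive choices that fall in $[k]$ or on the outside option are i.i.d. uniform on these $k+1$ alternatives. Extend them to an infinite i.i.d. sequence. Let $Y_{i,n}$ count the purchases of $i$ before the $n$-th outside choice, so that $Y_{i,n}\le V_{i,t}\le Y_{i,n+1}$ when $O_t=n$.

Each $Y_{i,n}$ is a random walk in $n$ whose steps have mean one and variance two. By Kolmogorov's inequality, the third trapping condition holds throughout the window with probability $1-o(1)$.

The sum $Y_n:=\sum_{i\le k}Y_{i,n}$ has geometric steps with mean $k$ and variance $k(k+1)$. Since $2kn\delta\le40k\sqrt m$ in the window, the second condition holds throughout if
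$$Y_n-kn\le-41\sqrt{k(k+1)m}\qquad\text{for all }m\le n\le21m.$$
By Donsker's theorem, $\mathbb P(\mathcal E)\ge p_0-o(1)$. Here $p_0>0$ is the probability that standard Brownian motion stays below $-41$ on $[1,21]$, an absolute constant.

*Step 4 (Independent Draws Rarely Escape).* In a trapped period, $x_{i,t}$ for $i\le k$ is a ratio of independent Gamma variables with shapes $\alpha_0+V_{i,t}$ and $\beta_0+n$. Along any sequence of trapped states with $m\to\infty$, the variables $\sqrt n\,(x_{i,t}-V_{i,t}/n)$ thus converge in law to $k$ independent $\mathcal N(0,2)$ variables. The event $X_t\ge k(1-\delta)$ requires their sum to be at least $k$, and
$$\mathbb P\big(\mathcal N(0,2k)\ge k\big)\le e^{-k/4}\le\frac1{2K}.$$
So for large $T$, in every trapped state, $S_t\ne[K]$ has conditional probability at most $1/K$. The outside option then has conditional probability at most $2/K$.

Apply Chebyshev's inequality to three compensated counts, each a martingale with variance at most $T$. With probability $1-o(1)$:

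- $O_{\lceil T/2\rceil}\ge m$, because the outside option always has probability at least $1/(K+1)$;
- fewer than $19m$ trapped periods end with an outside choice, because $2T/K\le12(m+1)$;
- at most $2T/K\le T/4$ trapped periods have $S_t\ne[K]$.

On $\mathcal E$, the first two statements keep $O_t$ in $[m,20m]$ for $\lceil T/2\rceil\le t\le T$, so all these periods are trapped. By the third, at least $T/4$ of them display $[K]$. From (15), for large $T$,
$$\operatorname{Reg}(T,v)\ge\frac{p_0}2\cdot\frac T4\cdot\frac{\delta}{16k}\ge\frac{c\sqrt{KT}}{\log(eK)}.\qquad∎$$

## 6. The Complete Posterior and the Minimax Rate

### 6.1. Two Policies and Their Regret

Let $v$ be drawn from a prior $\pi_0$ on $[a,1]^N$. *Full-likelihood Thompson sampling* draws $x_t$ exactly from the posterior of $v$ given $\mathcal F_{t-1}$ and displays $S^*(x_t)$. The Bayesian regret of a policy is $\mathbb E_{v\sim\pi_0}[\operatorname{Reg}(T,v)]$.

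We also define indices from the clocks. Let $d_0:=\sum_i\kappa_i^{-2}\le2+N/K^2$, and now set $\xi_i:=\kappa_i\sqrt{d_0/T}$. Let $\hat\theta_{i,n}$ be the fraction of purchases among the first $n$ ticks of $i$. For $n\ge1$, let $u$ be the projection of
$$\hat\theta_{i,n}+\xi_i^{-1/2}n^{-3/4}$$
onto $[a/(1+a),1/2]$, and put $U_{i,n}:=u/(1-u)\in[a,1]$. Put $U_{i,0}:=1$. The *index policy* displays $S^*(U_t)$, where $U_t:=(U_{i,n_{i,t}})_{i\in[N]}$.

THEOREM 3 (Minimax Rate). *There are $c,C>0$, depending only on $v_{\min}$, such that the following hold for all $1\le K\le N$.*

*(i) For every $T$ and every prior on $[v_{\min},1]^N$, full-likelihood Thompson sampling has Bayesian regret at most $C(\sqrt{NT}/K+\sqrt T)$.*

*(ii) The index policy satisfies the same bound at every $v\in[v_{\min},1]^N$.*

*(iii) For $T\ge N\ge2$, there are revenues and a prior on $[v_{\min},1]^N$ under which every policy has Bayesian regret at least $c(\sqrt{NT}/K+\sqrt T)$.*

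By (ii), reducing the history to clock counts costs only a constant factor in the worst case. The gap between Theorems 2 and 3 therefore comes from how Algorithm 1 randomizes.

### 6.2. Proof of Theorem 3

LEMMA 5 (Index Errors). *For every policy and every $v\in[a,1]^N$, with an absolute constant $C$,*
$$\mathbb E\sup_{n\ge0}(v_i-U_{i,n})^+\le C\xi_i,\qquad\mathbb E\sum_{n\ge0}\big(|U_{i,n}-v_i|-8\xi_i\big)^+\le C/\xi_i.$$

*Step 1 (Comparison with the Indices).* Under posterior sampling, $S_t$ and $S^*(v)$ have the same law given $\mathcal F_{t-1}$. Hence $R(S_t,U_t)$ and $R(S^*,U_t)$ have the same Bayesian expectation. Under the index policy, $R(S_t,U_t)\ge R(S^*,U_t)$. In both cases it suffices to bound, for each fixed $v$, the expected sum of
$$\big[R^*-R(S^*,U_t)\big]+\big[R(S_t,U_t)-R(S_t,v)\big].$$

*Step 2 (The Two Terms).* The first bracket vanishes if $S^*$ is empty. Otherwise, (2) and Lemma 1(i) bound it by
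$$\frac1{a^2|S^*|}\sum_{i\in S^*}\kappa_i^{-1}\sup_n(v_i-U_{i,n})^+.$$
By Lemma 5, its expectation is at most $C\sqrt{d_0/T}$.

Both policies display $S^*(x)$ for some $x\in[a,1]^N$, so Lemma 1(ii) applies to the second bracket. Split each error at $8\xi_i$ and apply (3) and Lemma 5 to the excess:
$$\mathbb E\sum_{t\le T}\sum_{i\in S_t}\frac{|U_{i,n_{i,t}}-v_i|}{\kappa_iD_t}\le\frac{8T}{a}\sqrt{\frac{d_0}T}+\sum_i\frac{C}{\kappa_i\xi_i}\le C\sqrt{d_0T}.$$
This proves (i) and (ii). Part (iii) is proved in Section EC.3. ∎

## 7. Concluding Remarks

When attractions are bounded away from zero, a larger display lowers the cost of exploring the catalog. It also slows the correction of errors shared by the best products. Theorem 2 quantifies both effects for independent BetaPrime draws. At long horizons the policy is within a factor $O(\sqrt{\log(eN)})$ of the minimax rate when $K\le N^{1/3}$, and it loses a factor of order $\sqrt K/\log(eK)$ when $K\ge\sqrt N$.

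Some questions remain. We have not tracked how the constants depend on $v_{\min}$, and the lower bound of Chen and Wang (2018) shows that some dependence is necessary. The threshold $T_0$ is not explicit, and we do not claim that the additive term in Theorem 1 is sharp. Theorem 3(i) assumes exact draws and a correctly specified prior, so it does not cover a Gibbs sampler run for finitely many sweeps.

# E-Companion: Supporting Proofs

## EC.1. Revenue Inequalities

**Proof of Lemma 1.** *Part (i).* Let $\lambda=R^*(x)$, and suppose $r_i>\lambda$, since otherwise the first claim is immediate. The set $[\kappa_i]$ is feasible, and its products have revenue at least $r_i$. By (1),
$$a\kappa_i(r_i-\lambda)\le\sum_{j\le\kappa_i}(r_j-\lambda)x_j\le\lambda\le1.$$
The second claim holds because the scores in $S$ are positive, sum to at most one, and have $x_i\ge a$.

*Part (ii).* Assume $S\ne\emptyset$. By (2) and part (i), $|R^*(x)-R(S,x')|\le1/(a^2|S|)$. The set $S$ has size $K$ or is an initial segment, so $\kappa_i\le|S|$ for $i\in S$. Hence $|r_i-R(S,x')|\le2/(a^2\kappa_i)$ on $S$. Now apply (2) to $x'$ and $x''$. ∎

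**Proof of Lemma 2.** Write $S=S^*(x)$.

*Part (i).* By monotonicity of $R^*(\cdot)$, $x_i>y_i$ implies that $R^*(x)$ exceeds the revenue of every feasible assortment without $i$.

*Part (ii).* An omitted product has a positive score, so $|S|=K$. The smallest displayed score $\tau$ is then at most $1/K$. The score of $i$ satisfies $(r_i-\lambda)x_i\le\tau$, and the best revenue without $i$ is $\lambda$.

If $(r_i-\lambda)b>\tau$, exchange $i$ for a product of score $\tau$. By (1), the resulting assortment has revenue above $\lambda$ under $(b,x_{-i})$. Thus $(r_i-\lambda)y_i\le\tau$, and so $(r_i-\lambda)z_i\le\tau\le1/K$.

*Part (iii).* If $i\in S$, raising $x_i$ strictly increases $R^*(x)$, so $y_i\le x_i$ and $z_i=x_i$. Every $i\in S^*$ has $r_i>R^*>\lambda$. If $S^*\setminus S$ is nonempty, the proof of (ii) gives $|S|=K$ and $(r_i-\lambda)z_i\le\tau$ on $S^*\setminus S$. These products can then be matched with distinct products of $S\setminus S^*$, each of score at least $\tau$. Whether or not $S^*\setminus S$ is empty, it follows that
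$$\sum_{i\in S^*}(r_i-\lambda)z_i\le\sum_{j\in S}(r_j-\lambda)x_j=\lambda.$$
With $g=R^*-\lambda$, substitute $r_i-\lambda=w_i+g$ and $\lambda=\sum_{i\in S^*}w_iv_i-g$ to obtain (4). ∎

## EC.2. Posterior Odds and Waiting Times

**Proof of Lemma 3.** Drop the index $i$ and change variables to $u=x/(1+x)$. The true value is $\theta\in[a/2,1/2]$. The prior $\pi=\operatorname{Beta}(\alpha_0,\beta_0)$ has density between $c$ and $C$ on $[a/4,3/4]$. With $Z_1,Z_2,\dots$ the tick outcomes, define
$$M_n(J):=\int_J\prod_{l\le n}\Big(\frac u\theta\Big)^{Z_l}\Big(\frac{1-u}{1-\theta}\Big)^{1-Z_l}\pi(du).$$
For each $J$ this is a nonnegative martingale. The law of $u$ under $\Pi_n$ is proportional to $M_n$.

Let $J$ be an interval of positive length, and let $\bar u_n\in J$ be the mean of $u$ under $\Pi_n$ conditioned on $J$. The ratio $M_{n+1}(J)/M_n(J)$ equals $\bar u_n/\theta$ if $Z_{n+1}=1$, and $(1-\bar u_n)/(1-\theta)$ otherwise. For real $p$, therefore,
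$$\mathbb E[M_{n+1}(J)^p\mid Z_1,\dots,Z_n]=M_n(J)^pf_p(\bar u_n),\qquad f_p(u):=\theta^{1-p}u^p+(1-\theta)^{1-p}(1-u)^p.\tag{EC.1}$$
Note that $f_p(\theta)=1$ and $f_p'(\theta)=0$.

*Step 1 (Numerator).* Take $p=7/8$. Then $f_p''\le-p(1-p)$ on $(0,1)$, so $f_p(u)\le e^{-c(u-\theta)^2}$. Given the first $m-1$ ticks, the maximal inequality for nonnegative martingales bounds the probability of $\sup_{n\ge m-1}M_n(J)\ge bM_{m-1}(J)$ by $1/b$. Integrate this tail and iterate (EC.1). For $J$ at distance at least $\delta$ from $\theta$, we get
$$\mathbb E\sup_{n\ge m-1}M_n(J)^p\le\frac{\mathbb E[M_{m-1}(J)^p]}{1-p}\le C\pi(J)^pe^{-cm\delta^2}.$$

The event $|x-v|\ge\xi$ is contained in $A:=\{|u-\theta|\ge\xi/6\}$. Cover the part of $A$ within $a/4$ of $\theta$ by subintervals of length at most $m^{-1/2}$. Index them on each side so that the $j$-th, $j\ge0$, is at distance at least $\xi/6+j/\sqrt m$ from $\theta$. Each has prior mass at most $Cm^{-1/2}$. The rest of $A$ consists of at most two intervals at distance at least $\max\{\xi/6,a/4\}$. Subadditivity of the $p$-th power gives
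$$\mathbb E\sup_{n\ge m-1}M_n(A)^{7/8}\le Ce^{-cm\xi^2}\Big(m^{-7/16}\sum_{j\ge0}e^{-cj^2}+e^{-cm}\Big)\le Cm^{-7/16}e^{-cm\xi^2}.\tag{EC.2}$$

*Step 2 (Denominator).* Let $J$ be the image of $(v+\eta,\,v+\eta+m^{-1/2})$. Then $J\subseteq[a/2,3/4]$, $\pi(J)\ge cm^{-1/2}$, and $|u-\theta|\le\eta+m^{-1/2}$ on $J$. For $p=-21/4$, the function $f_p''$ is bounded on $[a/2,3/4]$, so $f_p\le\exp(C(\eta^2+1/m))$ on $J$. Doob's $L^{21/4}$ inequality for the submartingale $1/M_n(J)$, followed by (EC.1), gives
$$\mathbb E\max_{n\le2m}M_n(J)^{-21/4}\le C\,\mathbb E\big[M_{2m}(J)^{-21/4}\big]\le Cm^{21/8}e^{Cm\eta^2}.\tag{EC.3}$$

*Step 3 (Combination).* We have $\omega_n(\xi,\eta)\le M_n(A)/M_n(J)$. Apply Hölder's inequality with exponents $7/6$ and $7$, using (EC.2) and (EC.3). The factors $m^{-3/8}$ and $m^{3/8}$ cancel, which proves (i).

Part (ii) is trivial if $m\xi^2\le1$. Otherwise, conditioning on the history bounds the probability by $\mathbb E\sup_{n\ge m}\Pi_n(|x-v|\ge\xi)$. Each term in the supremum is at most $\omega_n(\xi,0)^{3/4}$. Applying (i) at $2^\ell\lceil m\rceil$ for $\ell\ge0$ gives the bound $C\sum_{\ell}e^{-c2^\ell m\xi^2}\le Ce^{-cm\xi^2}$. ∎

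**Proof of Lemma 4.** Write $\omega_n=\omega_{i,n}(\xi,\eta)$, $W_n:=\sum_{l\le n}\omega_l$, and $W:=\sum_{n<m}\omega_n$. Given $\mathcal F_{t-1}$, the threshold $y_{i,t}$ is independent of $x_{i,t}$. By Lemma 2(i),
$$\begin{aligned}\mathbb P(y_{i,t}\le v_i+\eta,\ |x_{i,t}-v_i|\ge\xi\mid\mathcal F_{t-1})&=\omega_{n_{i,t}}\,\mathbb P(y_{i,t}\le v_i+\eta<x_{i,t}\mid\mathcal F_{t-1})\\&\le\omega_{n_{i,t}}\,\mathbb P(i\in S_t\mid\mathcal F_{t-1}).\end{aligned}$$

Split the periods with $n_{i,t}<m$ according to whether $W_{n_{i,t}}\le T/K$, an event determined by $\mathcal F_{t-1}$. The expected number of periods with $W_{n_{i,t}}>T/K$ is at most $T\,\mathbb P(W>T/K)$. For the others, use the display, $D_t\le2K$, and (3) with $\psi_n=\omega_n\mathbb 1\{n<m,\ W_n\le T/K\}$. They contribute at most $2K\,\mathbb E\min\{W,T/K\}$. The probability in the lemma is thus at most
$$3\,\mathbb E\min\{1,\sigma^2W\}\le3\sigma^{3/2}\,\mathbb E[W^{3/4}].$$

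Finally, split $W$ into the blocks $2^\ell-1\le n\le2^{\ell+1}-2$ with $2^\ell\le m$. Each block has $2^\ell$ terms. Subadditivity of the power $3/4$ and Lemma 3(i) complete the proof. ∎

## EC.3. Indices and the Minimax Lower Bound

**Proof of Lemma 5.** Drop the index $i$ and write $b_n:=\xi^{-1/2}n^{-3/4}$. The map $u\mapsto u/(1-u)$ is increasing and $4$-Lipschitz on $[0,1/2]$. For $n\ge1$, therefore,
$$(v-U_n)^+\le4\big(|\hat\theta_n-\theta|-b_n\big)^+,\qquad|U_n-v|\le4\big(|\hat\theta_n-\theta|+b_n\big).$$

Let $X_m:=\max_{m\le n<2m}|\hat\theta_n-\theta|$. Doob's inequality gives $\mathbb E[X_m^4]\le Cm^{-2}$. Since $(X-b)^+\le\min\{X^4/b^3,X\}$ for $X\ge0$,
$$\mathbb E(X_m-b_{2m})^+\le C\min\{\xi^{3/2}m^{1/4},\,m^{-1/2}\}.$$
Summing over $m=1,2,4,\dots$ gives $C\xi$. As $U_0\ge v$, this proves the first claim.

For the second claim, the term $n=0$ is at most $1/\xi$. Next, $\sum_{n\ge1}(b_n-\xi)^+\le\sum_{1\le n\le\xi^{-2}}b_n\le4/\xi$. Finally, Hoeffding's inequality gives
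$$\sum_{n\ge1}\mathbb E\big(|\hat\theta_n-\theta|-\xi\big)^+\le\int_\xi^\infty2\sum_{n\ge1}e^{-2nu^2}\,du\le\frac1\xi.\qquad∎$$

**Proof of Theorem 3(iii).** Suppose $x,x'\in[a,1]^N$ differ only in coordinate $i$. Their choice laws agree conditionally on $i$ not being chosen. For $i\in S$, their divergence is therefore that of the Bernoulli laws with means $p=x_i/D(S,x)$ and $p'=x_i'/D(S,x')$, which is at most $(p-p')^2/(p'(1-p'))$. Substituting, the one-period divergence satisfies
$$\operatorname{KL}\le\frac{(x_i-x_i')^2\,\mathbb 1\{i\in S\}}{a\,D(S,x)}.\tag{EC.4}$$

*Step 1 (The Term $\sqrt{NT}/K$).* Suppose $N\ge3K-1$. Set all revenues to one and $\epsilon:=\frac14a(1-a)\sqrt{N/T}$. For $B\subseteq[N]$, let $\mathbb P_B$ be the law of the history when $v_i=a+\epsilon\mathbb 1\{i\in B\}$. Draw $B$ uniformly among sets of size $K$. A period loses at least $\epsilon|B\setminus S|/(K+1)^2$.

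Fix $B'$ of size $K-1$. By (EC.4) and the chain rule,
$$\sum_{i\notin B'}\operatorname{KL}(\mathbb P_{B'},\mathbb P_{B'\cup\{i\}})\le\epsilon^2T/a^2.$$
Also $\sum_i\bar{\mathbb P}_{B'}(i\in S)\le K$, and there are $N-K+1\ge\max\{2K,N/2\}$ indices outside $B'$. By the Pinsker and Jensen inequalities, the average of $\bar{\mathbb P}_{B'\cup\{i\}}(i\in S)$ over $i\notin B'$ is at most
$$\frac12+\frac\epsilon a\sqrt{\frac TN}\le\frac34.$$
Averaging over $B'$ shows that $|B\setminus S|$ has mean at least $K/4$. The Bayesian regret is at least $c\sqrt{NT}/K$.

*Step 2 (The Term $\sqrt T$).* Suppose $K\ge2$. Let $b:=(1+a)/2$ and $\epsilon:=a(1-a)/(4\sqrt T)$. Set $r_1=1$, $r_2=b/(1+b)$, and all other revenues to zero. Let $v_1=b\pm\epsilon$ with equal probability, and let all other attractions be one.

The best assortment without product 2 is $\{1\}$, and the best with it is $\{1,2\}$. Their revenues differ by
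$$R(\{1\},v)-R(\{1,2\},v)=\frac{\pm\epsilon}{(1+b)(1+v_1)(2+v_1)}.$$
A wrong decision about product 2 thus costs at least $\epsilon/12$. By (EC.4), the two laws of the history have divergence at most $1/4$, hence total variation distance at most $1/2$. The Bayesian regret is at least $T\epsilon/48\ge c\sqrt T$.

*Step 3 (Combination).* If $K=1$, Step 1 applies and dominates $\sqrt T$. If $N<3K-1$, then $K\ge2$ and $\sqrt N/K\le2$, so Step 2 suffices. Otherwise both steps apply, and we use the construction with the larger bound. ∎
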